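\documentclass{article}
\usepackage[textwidth=400pt,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Short Proof of the Loss Bound for Margin-Based\\ Online Multiclass Classification with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study CSPA, the deterministic algorithm of Kaneko, Sato and Sugiyama for online multiclass classification in which the learner is told only whether its answer was right. We give a short, self-contained proof of its cumulative square loss bound. The proof bounds the lengths of the steps instead of the losses, so that both update rules obey the same inequality. It also reduces the coefficient of the comparator's loss from quadratic to linear in the number of classes. The hypothesis printed in the original theorem differs by a sign from the one used in its proof. We prove the theorem under the latter, and show that the printed version is false whenever the two are not equivalent.
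\end{abstract}

\section{Introduction}
Since the early work on the \emph{perceptron}, online classifiers have been analyzed by tracking their progress toward a fixed comparator. For the \emph{passive-aggressive} (PA) algorithm, Crammer et al.\ \cite{PA} obtained a cumulative square loss bound by telescoping the squared distance to the comparator. The \emph{support-class passive-aggressive} (SPA) algorithm \cite{SPA} solves the multiclass form of the PA update exactly.

These algorithms need the correct label in every round. Under \emph{partial feedback}, the learner finds out only whether its own label was correct. Banditron \cite{Banditron} and the algorithms of Beygelzimer et al.\ \cite{Separable} deal with this by random exploration. Kaneko, Sato and Sugiyama \cite{KSS} gave a deterministic algorithm, \emph{complementary SPA} (CSPA), and their main result \cite[Theorem 2]{KSS} bounds its cumulative square loss. Their proof, the only one we know, expands the change of distance in wrong rounds, imports an inequality from \cite{SPA} for correct rounds, and then reconciles the constants of the two estimates.

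In this paper, we handle both kinds of round by one observation: once the comparator is shifted so that it has no loss on the current instance, the step of CSPA never overshoots it. We make the following contributions.
\begin{itemize}
\item We prove the bound of \cite{KSS}, with a smaller constant, without relying on any earlier lemma (Section \ref{analysis}; the proof is Appendix \ref{proof}).
\item We show that the sign in the printed hypothesis must be corrected, and that after this correction the coefficient of the comparator's norm is optimal for three or more classes (Section \ref{examples}). The main proof does not use this part.
\end{itemize}

\section{Preliminary}
This section fixes the protocol and the notation.

\subsection{Problem setting}
There are $K\ge2$ classes. In round $t=1,\dots,T$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|=R>0$, proposes a label $\tilde y_t$, and is told whether it equals the correct label $y_t$. The sequence is arbitrary.

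\subsection{Model}
A classifier is a matrix $W\in\mathbb R^{K\times d}$ with rows $w_1^\top,\dots,w_K^\top$. Matrices carry the Frobenius inner product and norm. The margin of class $j$ over class $i$ in round $t$ is
\[
m_{ji}(W)=(w_j-w_i)^\top x_t=\langle (e_j-e_i)x_t^\top,W\rangle ,
\]
where $e_1,\dots,e_K$ is the standard basis and $t$ is clear from the context. The classifiers with no hinge loss in round $t$ form the convex set
\[
C_t=\{W: m_{y_ti}(W)\ge1\text{ for all }i\ne y_t\}.
\]
Put $p_j=e_j-\frac1K\mathbf 1$ and $\rho=\|p_j\|=\sqrt{(K-1)/K}$. Adding $c\,p_jx_t^\top/R^2$ to $W$ adds $c$ to the margin of $j$ over every other class, and does not change the margins among the other classes. Also,
\begin{equation}\label{sum}
\langle p_jx_t^\top,W\rangle=\frac1K\sum_{i\ne j}m_{ji}(W).
\end{equation}

\section{The CSPA Method}
This section recalls the algorithm of \cite{KSS}. It has a parameter $\beta\in(0,1]$, starts from $W_1=0$, and proposes a class $\tilde y_t$ with the largest entry of $W_tx_t$.

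\subsection{Update after a wrong proposal}
If $\tilde y_t\ne y_t$, the loss and the update are
\begin{equation}\label{wrong}
\ell_t=1+\min_{i\ne\tilde y_t}m_{\tilde y_ti}(W_t),\qquad
W_{t+1}=W_t-\frac{\beta\ell_t}{R^2}\,p_{\tilde y_t}x_t^\top .
\end{equation}
The choice of $\tilde y_t$ gives $\ell_t\ge1$.

\subsection{Update after a correct proposal}
If $\tilde y_t=y_t$, let $a_i=\max(1-m_{y_ti}(W_t),0)$ for $i\ne y_t$. The loss is $\ell_t=\max_i a_i$, and the update is that of SPA, namely the projection of $W_t$ onto $C_t$. For its closed form, sort the losses as $a_{\sigma(1)}\ge\dots\ge a_{\sigma(K-1)}$ and set
\[
h_k=ka_{\sigma(k)}-\sum_{j<k}a_{\sigma(j)},\qquad
S=\{\sigma(k):h_k>0\},\qquad
\theta=\frac{\sum_{i\in S}a_i}{|S|+1}.
\]
Then\footnote{The review of SPA in \cite{KSS} prints this increment with the opposite sign and without the factor $R^{-2}$, which would lower the score of the correct class. We use the actual SPA update, which both the text and the proof of \cite{KSS} call for.}
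\begin{equation}\label{correct}
W_{t+1}=W_t+\frac1{R^2}\sum_{i\in S}(a_i-\theta)(e_{y_t}-e_i)x_t^\top .
\end{equation}
We need only the usual characterization of a projection. That (\ref{correct}) is the projection is due to \cite{SPA}; we check it for completeness.

\begin{lemma}\label{projection}
The update (\ref{correct}) satisfies $W_{t+1}\in C_t$ and $\langle W_{t+1}-W_t,Z-W_{t+1}\rangle\ge0$ for all $Z\in C_t$.
\end{lemma}
\begin{proof}
Since $h_{k+1}-h_k=(k+1)(a_{\sigma(k+1)}-a_{\sigma(k)})\le0$, we have $S=\{\sigma(1),\dots,\sigma(s)\}$ with $s=|S|$. For $k=s$ and $k=s+1$, when in range, $h_k=(s+1)(a_{\sigma(k)}-\theta)$. Hence $S=\{i:a_i>\theta\}$. The numbers $a_i-\theta$, $i\in S$, sum to $\theta$, so the update raises $m_{y_ti}$ by $\max(a_i,\theta)$. Each of these margins is now at least $1$, with equality for $i\in S$. The inner product therefore equals $R^{-2}\sum_{i\in S}(a_i-\theta)(m_{y_ti}(Z)-1)\ge0$.
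\end{proof}

\section{Theoretical Analysis}\label{analysis}
This section states the bound and compares it with the original one.

\begin{theorem}\label{main}
Let $(x_1,y_1),\dots,(x_T,y_T)$ satisfy $\|x_t\|=R$, and let $0\le\alpha<1$. Suppose that a matrix $U$ with rows $u_1^\top,\dots,u_K^\top$ satisfies, for every $t$,
\begin{equation}\label{assumption}
\max_{j\ne y_t}\sum_{i\ne y_t,j}(u_j-u_i)^\top x_t\le\alpha ,
\end{equation}
and put $\ell_t^\star=\max_{i\ne y_t}\max(1-m_{y_ti}(U),0)$. Then CSPA with $\beta=\frac{1-\alpha}{K-1}$, and with any tie-breaking, satisfies
\begin{equation}\label{bound}
\sum_{t=1}^T\ell_t^2\le
\left(\frac{2(K-1)}{1-\alpha}\sqrt{\sum_{t=1}^T(\ell_t^\star)^2}
+\frac{R\sqrt{K(K-1)}}{1-\alpha}\,\|U\|\right)^2 .
\end{equation}
\end{theorem}
Appendix \ref{proof} contains the proof.

The bound in \cite{KSS} has the same second coefficient, and its first coefficient is $K(K-1)/(1-\alpha)^2$. Since $K\ge2(1-\alpha)$, it follows from (\ref{bound}). As noted there, the number of mistakes obeys the same bound, because $\ell_t\ge1$ in every wrong round.

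Condition (\ref{assumption}) is the one that the proof in \cite[Appendix A]{KSS} uses, at the step that bounds $\sum_{i\ne\tilde y_t,y_t}(1+u_{\tilde y_t}^\top x_t-u_i^\top x_t)$ by $K-2+\alpha$. The statement in \cite{KSS} prints the differences in the other order:
\begin{equation}\label{printed}
\max_{j\ne y_t}\sum_{i\ne y_t,j}(u_i-u_j)^\top x_t\le\alpha .
\end{equation}
For $K=2$, both conditions are vacuous. For $K=3$, both say that the scores of the two incorrect classes differ by at most $\alpha$. For $\alpha=0$, both say that all incorrect classes have the same score. In these cases Theorem \ref{main} gives the statement as printed. In every other case the printed statement is false, as we show next.

\section{Worst-Case Examples}\label{examples}
In this section, one family of sequences settles both the sign of the hypothesis and the sharpness of the bound. Number the classes so that CSPA proposes class $1$ when all scores are zero. The proposal will be unique in every round after the first.

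\begin{proposition}\label{lower}
Fix $K\ge3$, $\beta\in(0,1]$ and $0\le\delta\le1/(K-2)$. For every $T\ge2$, there are $T$ labeled unit vectors in $\mathbb R^{T+1+K}$ and a matrix $U$ with the following properties. In every round CSPA is wrong, $\ell_t^\star=0$, the left side of (\ref{assumption}) is $(K-2)\delta$, and the left side of (\ref{printed}) is $\delta$. Moreover,
\[
\lim_{T\to\infty}\frac{K(K-1)\|U\|^2}{T}=\bigl(1-(K-2)\delta\bigr)^2 .
\]
\end{proposition}
Appendix \ref{lowerproof} contains the proof.

On these sequences $\sum_t\ell_t^2\ge T$, while (\ref{bound}) and the bound of \cite{KSS} have the same right side,
\begin{equation}\label{rhs}
\left(\frac{1-(K-2)\delta}{1-\alpha}\right)^2T+o(T).
\end{equation}

\textbf{The printed hypothesis:} Let $K\ge4$ and $0<\alpha<1$, and take $\delta=\min(\alpha,1/(K-2))$. Then (\ref{printed}) holds and $\alpha<(K-2)\delta\le1$. So (\ref{rhs}) is less than $T$ for large $T$, and the printed statement fails.

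\textbf{Sharpness:} Let $K\ge3$ and $0\le\alpha<1$, and take $\delta=\alpha/(K-2)$. Then (\ref{assumption}) holds and (\ref{rhs}) is $T+o(T)$. So the coefficient of $\|U\|$ in (\ref{bound}) cannot be reduced.

\section{Discussions}
The telescoping sum and the closing quadratic inequality in our proof come from \cite{PA} and also appear in \cite{KSS}. Bounding squared step lengths through an obtuse-angle inequality is standard for Fej\'er-monotone methods \cite{BC}. Freund and Schapire \cite{FS} reduced inseparable data to separable data by adding coordinates, and our shift of the comparator has a similar purpose. Proposition \ref{lower} adapts the folklore lower bound based on orthonormal instances (see \cite{Separable}).

What we add is that the update (\ref{wrong}) satisfies the same obtuse-angle inequality as a projection, with respect to the same shifted comparator. This also explains the value of $\beta$. After a wrong round, the margins of the proposed class sum to at least $-(K-1)\beta$. For the shifted comparator they sum to at most $\alpha-1$. The prescribed $\beta$ makes these two numbers equal.

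As a result, there is no class-by-class expansion of the distance and no case analysis of constants. Nor do we need the estimate that \cite{KSS} quotes from \cite{SPA}, which for $R=1$ reads
\[
\|W_t-U\|^2-\|W_{t+1}-U\|^2\ge\Bigl(\frac{|S|+3}{4|S|+4}\ell_t-\ell_t^\star\Bigr)\ell_t .
\]
Avoiding it closes a gap, since it does not hold as quoted: for $K=3$, $U=0$ and a correct first round, the left side is $-2/3$ and the right side is $-7/12$.

\section{Conclusion}
We derived the cumulative square loss bound of CSPA from a property shared by its two updates, improved its first coefficient, and determined exactly when its printed hypothesis suffices. The second coefficient is optimal for $K\ge3$. We have not determined whether the first one is.

\appendix
\section{Proof of Theorem \ref{main}}\label{proof}
\begin{proof}
Replacing $x_t,W_t,U$ by $x_t/R,RW_t,RU$, we may assume $R=1$. Put
\[
D_t=W_{t+1}-W_t,\qquad U_t=U+\ell_t^\star\,p_{y_t}x_t^\top .
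\]
The shift raises the margins of $y_t$ by $\ell_t^\star$ and keeps those among the other classes. So $U_t$ lies in $C_t$ and satisfies (\ref{assumption}) in round $t$. We claim that in every round
\begin{equation}\label{key}
\|D_t\|\ge\beta\rho\,\ell_t
\qquad\text{and}\qquad
\langle D_t,U_t-W_{t+1}\rangle\ge0 .
\end{equation}

In a correct round, Lemma \ref{projection} gives the second inequality. It also shows that some margin changes by at least $\ell_t$, so $\ell_t\le\sqrt2\,\|D_t\|$. This gives the first, as $\beta\rho\le1/\sqrt{K(K-1)}\le1/\sqrt2$.

In a wrong round, $D_t=-\beta\ell_t\,p_jx_t^\top$ with $j=\tilde y_t$, so the first inequality is an equality. For $i\ne j$ we have $m_{ji}(W_{t+1})\ge\ell_t-1-\beta\ell_t\ge-\beta$, since $\ell_t\ge1$ and $\beta\le1$. Together with (\ref{assumption}) and $m_{jy_t}(U_t)\le-1$, this yields
\[
\sum_{i\ne j}m_{ji}(W_{t+1})\ \ge\ -(K-1)\beta\ =\ \alpha-1\ \ge\ \sum_{i\ne j}m_{ji}(U_t).
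\]
By (\ref{sum}), this is the second inequality.

Now (\ref{key}) and $\|U_t-U\|=\rho\ell_t^\star$ give
\begin{align*}
\|W_t-U\|^2-\|W_{t+1}-U\|^2
&=\|D_t\|^2+2\langle D_t,U-W_{t+1}\rangle\\
&\ge\|D_t\|^2-2\rho\ell_t^\star\|D_t\| .
\end{align*}
Let $N=(\sum_t\|D_t\|^2)^{1/2}$ and $L^\star=(\sum_t(\ell_t^\star)^2)^{1/2}$. Summing over $t$ and using $W_1=0$ and Cauchy--Schwarz, we get $N^2\le\|U\|^2+2\rho L^\star N$, and hence $N\le2\rho L^\star+\|U\|$. By (\ref{key}) again,
\[
\Bigl(\sum_t\ell_t^2\Bigr)^{1/2}\le\frac N{\beta\rho}\le\frac{2L^\star}{\beta}+\frac{\|U\|}{\beta\rho},
\]
which is (\ref{bound}).
\end{proof}

\section{Proof of Proposition \ref{lower}}\label{lowerproof}
\begin{proof}
For $y=2,\dots,K$, let $b_y=p_y+p_1/(K-1)$. These vectors sum to zero and have squared norm $\frac{K-2}{K-1}$. Let $f_0,\dots,f_T$ be the standard basis of $\mathbb R^{T+1}$, let $\varepsilon=T^{-1/4}$, and define the unit vectors
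\[
x_t=\frac1\nu\begin{pmatrix}f_t-\varepsilon f_{t-1}\\ \varepsilon b_{y_t}\end{pmatrix},
\qquad \nu=\sqrt{1+\varepsilon^2+\varepsilon^2\tfrac{K-2}{K-1}} .
\]

We choose the labels $y_t\in\{2,\dots,K\}$ inductively so that CSPA always proposes class $1$. Take $y_1=2$. Let $t\ge2$, and suppose that class $1$ was proposed in all earlier rounds. By (\ref{wrong}), $W_t=-\beta p_1\sum_{s<t}\ell_sx_s^\top$. Since the $b_y$ sum to zero, we can choose $y_t$ with $\sum_{s<t}\ell_sb_{y_s}^\top b_{y_t}\le0$. Then
\[
W_tx_t=\frac\beta{\nu^2}\Bigl(\varepsilon\ell_{t-1}-\varepsilon^2\sum_{s<t}\ell_sb_{y_s}^\top b_{y_t}\Bigr)p_1
\]
is a positive multiple of $p_1$, so class $1$ is proposed again. Thus every round is wrong.

Let $c=(1-(K-2)\delta)/(K-1)$ and take the block matrix
\[
U=\nu\left(\ -\frac{c}{1-\varepsilon}\,p_1\mathbf 1_{T+1}^\top\ \ \middle|\ \ \frac{1+\delta}{\varepsilon}\,I_K\ \right).
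\]
Then $Ux_t=-cp_1+(1+\delta)b_{y_t}=\delta p_1+(1+\delta)p_{y_t}$. Up to a common additive constant, class $y_t$ has score $1+\delta$, class $1$ has score $\delta$, and the other $K-2$ classes have score $0$. This gives $\ell_t^\star=0$ and the stated values in (\ref{assumption}) and (\ref{printed}). Finally,
\[
\|U\|^2=\nu^2\left(\frac{c^2(K-1)(T+1)}{K(1-\varepsilon)^2}+K(1+\delta)^2\sqrt T\right),
\]
and the limit follows because $\varepsilon\to0$ and $\nu\to1$.
\end{proof}

\end{document}
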